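# The Round Complexity of Low-Rank Collaborative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank reward matrices are the standard way to share information between the users of a recommender system. In this paper, we ask how often $m$ users must pool their observations in order to learn which of $n$ items each of them prefers, when the mean rewards form an unknown matrix of rank $r$. Over $T$ steps, the ideal regret per user is $\sqrt{(1+n/m)T}$. Let $N=mnT$. We first prove that with $R$ rounds of communication, every protocol loses a factor $N^{\Omega(1/R)}$ on some instance of rank $O(R^2)$, for all $R$ up to nearly $\sqrt{\log N}$. The $O(\log\log T)$ batches that suffice for multi-armed and linear bandits are therefore far from enough. We then give a protocol that loses only $N^{O(1/R)}\,\mathrm{poly}(r,\log N)$, without any incoherence or conditioning assumption. If the guarantee must hold at every time step, we show that the loss is $N^{\Theta(1/\sqrt R)}$ instead.

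## 1 Introduction

In online collaborative filtering, a platform repeatedly recommends one of $n$ items to each of $m$ users and observes noisy rewards. Treating the users separately costs regret of order $\sqrt{nT}$ per user, which is vacuous when the catalogue is larger than the horizon $T$. The usual remedy is to assume that the matrix of mean rewards has small rank (Sen et al., 2017; Jain and Pal, 2023). One then hopes that the users can divide the work of exploring the catalogue, which would bring the regret down to $\sqrt{(1+n/m)T}$.

Dividing the work requires pooling data. Pooling is expensive, because it means collecting logs from many devices and retraining a shared model. In classical bandit problems, very little of it is needed. With $R$ batches, the minimax regret of multi-armed bandits exceeds the fully sequential rate by a factor of only $T^{\Theta(2^{-R})}$, so $O(\log\log T)$ batches suffice (Perchet et al., 2016; Gao et al., 2019). The same number suffices for linear bandits with stochastic contexts (Ruan et al., 2021).

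It is natural to ask whether this remains true when the features of both users and items must be learned. To our knowledge, no answer was known. In fact, the best published bounds for general rank are polynomially larger than the ideal rate even with unlimited communication.

We show that the answer is negative, and we determine the trade-off up to constants in the exponent. Let $N=mnT$ and $\rho=1+n/m$. Our contributions are the following.

- We prove that every $R$-round protocol has regret $N^{\Omega(1/R)}\sqrt{\rho T}$ on some instance of rank $O(R^2)$, for $R=O(\sqrt{\log N/\log\log N})$. This holds even if users adapt freely between rounds and the communication times depend on the data.
- We give an $R$-round protocol with regret $\tilde O(\mathrm{poly}(r)N^{O(1/R)}\sqrt{\rho T})$ for every bounded matrix of rank $r$. Thus a loss of $N^{\delta}$ requires $\Theta(1/\delta)$ rounds, compared with $\Theta(\log(1/\delta))$ for multi-armed bandits.
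- For regret guarantees that hold at all times, we prove matching bounds $N^{\Theta(1/\sqrt R)}$ on the loss of protocols with prescheduled rounds.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes a universal constant that may change between statements. The notation $\tilde O(\cdot)$ hides a fixed power of $\log N$.

## 2 Related Work

**Low-Rank Bandits.** Our reward model is that of Jain and Pal (2023). For incoherent, well-conditioned matrices, they obtain regret of order $T^{2/3}$ for general rank and $\sqrt T$ for rank one. Near-optimal bounds are known when users form a few clusters (Pal et al., 2023; Lee et al., 2023; see also Lu and Zhang, 2026). For general rank with $\tau$ randomly arriving users, Lee et al. (2023) obtain total regret growing as $\tau^{(3r+1)/(3r+2)}$, and Jedra et al. (2024) obtain $\tilde O((m+n)^{3/4}\sqrt\tau)$ for homogeneous matrices. The latter paper records the rate $\sqrt{\mathrm{poly}(r)(m+n)\tau}$ as an open question. With $\tau=mT$, this rate corresponds to $\mathrm{poly}(r)\sqrt{\rho T}$ per user.

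**Batched and Collaborative Bandits.** Besides the works above, Simchi-Levi and Xu (2022) show that $O(\log\log T)$ model updates suffice for general regression classes. Their regret scales with the square root of the number of arms, so it gives no gain from collaboration here. Tao et al. (2019) and Karpov and Zhang (2024) prove round lower bounds for instance-dependent guarantees when identical agents share one unstructured bandit. Our bounds concern worst-case regret.

**Induced Matchings and Containers.** Our hard instance contains an induced matching obtained from a sphere argument, in the tradition of Behrend (1946), Ruzsa and Szemerédi (1978) and Alon et al. (2012). Nested families of induced matchings also underlie multi-pass streaming lower bounds (Assadi and Sundaresan, 2023). Here the host graph must itself be described by a low-rank matrix. Our protocol encloses the promising pairs in a small set described by a short fingerprint, an idea that comes from the container method (Kleitman and Winston, 1982). It also uses barycentric spanners (Awerbuch and Kleinberg, 2008).

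## 3 Backgrounds and Preliminaries

### 3.1 Problem Setting

There is an unknown matrix $P\in[0,1]^{m\times n}$. At each step $\tau\in[T]$, every user $u$ pulls an item $j_\tau(u)$ and observes $P_{u,j_\tau(u)}$ plus noise. The regret per user at time $t$ is
$$
\mathrm{Regret}(t)=\frac1m\,\mathbb E\sum_{u=1}^m\sum_{\tau=1}^t\Big(\max_jP_{uj}-P_{u,j_\tau(u)}\Big).
$$

An *$R$-round protocol* has communication times $0=t_0\le t_1\le\dots\le t_R=T$. During the round $(t_{i-1},t_i]$, a user's choices may depend on shared randomness, on all observations up to time $t_{i-1}$, and on its own observations. The schedule is *fixed* if the $t_i$ are deterministic, and *adaptive* if they are stopping times of the joint history. A protocol is *batched* if users ignore their own observations from the current round.

Even with unlimited communication, the regret is $\Omega(\min\{T,\sqrt{\rho T}\})$ when $r,n\ge2$. This follows from the usual bandit lower bound, applied once to identical users and once to unrelated users with two relevant items. We therefore call $\mathrm{Regret}(T)/\sqrt{\rho T}$ the *loss* of a protocol.

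**Anytime Setting.** A platform may be evaluated before the horizon is reached. The *anytime loss* of a protocol is $\max_{t\le T}\mathrm{Regret}(t)/\sqrt{\rho t}$.

### 3.2 Assumptions

**Assumption 3.1.** The matrix $P$ has rank at most $r$, where $r\le\min\{m,n\}$ is known.

**Assumption 3.2.** The noise is independent across pulls, has mean zero, and is $1$-sub-Gaussian. Its law depends only on the pair $(u,j)$.

We also assume $N\ge3$. Our lower bounds use standard Gaussian noise.

## 4 The Hardness Result

In the hard instance, each user has a known set of "good" items, which all have the same mean except possibly one, called the *needle*. All other items are "bad". Finding the needles of some users reveals only a few digits of the needles of other users.

Fix an integer $p\ge1$ and set $L=2p$ and $d=100L$. Suppose that
$$
m=n\ge(10^6L^3)^{100L^2}.\tag{4.1}
$$
Let $A$ be the largest multiple of $L$ with $A^{dL}\le n$, and write $w_i=A^{L-i}$.

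The items are the points of $\{0,\dots,A^L-1\}^d$. The users form the subset $X$ of points whose base-$A$ digits are all smaller than $A-A/L$. We pad the reward matrix with zero rows and columns to size $n\times n$. The *level-$i$ cell* $Q_i(x)$ is the cube of side $w_i$ whose points share the first $i$ digits of every coordinate with $x$. Let $c_i(x)$ be its lowest corner.

For each cell $Q$ of level at most $L-2$, draw $\zeta_Q\in\{0,\dots,A-1\}^d$ uniformly and independently. Define
$$
z(x)=\sum_{i=0}^{L-2}w_{i+2}\,\zeta_{Q_i(x)},\qquad f(x)=x+z(x),\qquad
\psi(x)=\sum_{i=0}^{L-2}w_{i+2}\big\langle\zeta_{Q_i(x)},\,x-c_i(x)\big\rangle .
$$
For two fixed integers $\alpha,\mu$, chosen in Appendix A, let $S=\{x\in X:\psi(x)=\alpha,\ \|z(x)\|^2=\mu\}$. With $\lambda=1/(2d^2A^{4L})$ and a small $\Delta>0$, the mean rewards are
$$
P_{xy}=\frac12-\lambda\big(\|y-x\|^2-\mu\big)^2+\Delta\,\mathbb 1\{x\in S\}\,\mathbb 1\{y\in f(S)\}.\tag{4.2}
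$$
An item $y$ is *good* for $x$ if $\|y-x\|^2=\mu$. All other items, including the padding, are *bad* for $x$.

Only the last term of (4.2) is unknown, and it has rank one. It is nonzero on the large block $S\times f(S)$. However, we will show that the only good pairs in this block are the needles $(x,f(x))$. The rest of the block can be seen only by paying for bad items. This leads to the following lower bounds.

**Theorem 4.1.** *Suppose (4.1) holds and $T=n^9$.*

1. *For every protocol with at most $p$ rounds, on a fixed or adaptive schedule, there is an instance of rank $O(p^2)$ with $\mathrm{Regret}(T)\ge n^{1/(22p)}\sqrt T$.*
2. *For every protocol with at most $p^2$ rounds on a fixed schedule, there are an instance of rank $O(p^2)$ and a time $t\le T$ with $\mathrm{Regret}(t)\ge n^{1/(22p)}\sqrt t$.*

Here $\rho=2$ and $N=n^{11}$, so the loss is $N^{\Omega(1/R)}$ and the anytime loss is $N^{\Omega(1/\sqrt R)}$. Condition (4.1) allows $p$ to be of order $\sqrt{\log n/\log\log n}$. For such $p$, the factor $n^{1/(22p)}$ exceeds every polynomial in $p$ and $\log N$. Hence regret $\mathrm{poly}(r,\log N)\sqrt{\rho T}$ requires $\Omega(\sqrt{\log N/\log\log N})$ rounds.

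## 5 Low-Rank Bandits with a Fixed Horizon

### 5.1 Algorithm Description

The basic procedure, IMPROVE, takes a policy $\pi^0:[m]\to[n]$ and returns one whose average gap is $\tilde O(\epsilon)$. An integer parameter $K$ trades samples for rounds. Throughout, let
$$
\gamma=\frac1{100r^2},\qquad \Lambda=C_1\log N,\qquad K\ge K_0:=\lceil C_2\,r\log N\rceil,\qquad H=\lfloor\log_KN\rfloor+1,
$$
where $C_1$ and then $C_2$ are sufficiently large universal constants.

IMPROVE runs one *search* for each dyadic threshold $\theta\in[\epsilon,1]$. Within a search, each pair $(u,j)$ has a fresh *tape*, the sequence of rewards that its successive pulls would return. Let $\bar x_\ell$ be the mean of the first $\ell$ entries. Let $\ell_{\max}=\lceil\Lambda/(\gamma\theta)^2\rceil$, and let $M_{uj}$ be the value of $\bar x_{\ell_{\max}}$ for this pair. Each user keeps a *baseline* item $\pi(u)$ and its value $b_u=M_{u,\pi(u)}$.

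To *query* $(u,j)$, user $u$ reads the tape from its start, pulling $j$ whenever it needs a new entry. It stops at the first $\ell$ with
$$
\sqrt{\Lambda/\ell}\le\gamma\big(\theta+(b_u-\bar x_\ell)_+\big).\tag{5.1}
$$
The answer is $Y_{uj}=\bar x_\ell$, and its *scale* is $W_{uj}=\theta+(b_u-Y_{uj})_+$. Items far below the baseline are thus measured only coarsely, which keeps queries cheap. Baselines change only between rounds.

A pair is a *contender* if $M_{uj}\ge b_u+\theta/2$ and a *target* if $M_{uj}\ge b_u+\theta$. When the tapes concentrate, a query decides both properties (Lemma B.2). A search tries to raise the baselines until almost no targets remain. It may *retire* a few users, whose pairs are then deleted and no longer count as targets.

---

**Algorithm 1: IMPROVE$(\pi^0,\epsilon,K)$**

1. For all $\theta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1]$ in parallel:
   - Set $s=m\epsilon/\theta$ and $\pi=\pi^0$. Each user reads $b_u=M_{u,\pi^0(u)}$.
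   - Set $G_0=[m]\times[n]$ and $G_1=\dots=G_{H-1}=\emptyset$.
   - Repeat $3H$ times: compute $C_a=\mathrm{SPLIT}(G_a,\,mnK^{-a})$ for all $a$ in parallel, then set $G_a\leftarrow(G_a\setminus C_a)\cup C_{a-1}$. Here $C_{-1}=\emptyset$, and $C_a=\emptyset$ if $G_a$ is empty.
2. Each user returns its baseline from the search with the largest value of $b_u-\gamma\theta$.

---

Every round lasts $\lceil K^{33}\rho/\epsilon^2\rceil$ steps. A user performs its queries for the round one after another and then pulls $\pi^0(u)$ until the round ends.

The subroutine SPLIT receives a set $G$ of at most $g$ pairs. It returns a much smaller subset, a *container*, that holds most of the remaining targets. Its parameters are
$$
\eta=K^{-2},\quad D=\frac{\eta g}{2n},\quad q_1=\Big\lceil\frac{K^{14}m}{D}\Big\rceil,\quad q_2=K^9q_1,\quad q_0=\Big\lceil\frac{2(q_1+q_2)g}{s}\Big\rceil .
$$

---

**Algorithm 2: SPLIT$(G,g)$**

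1. Retire every user that has more than $g/s$ pairs in $G$. After all parallel calls have done so, let $\Gamma_j=\{u:(u,j)\in G\}$. Call $j$ *long* if $|\Gamma_j|\ge D$. Let $G^\circ$ be the pairs of $G$ at long items.
2. *(First round.)* Each user that has pairs in $G$ queries $K^{14}$ of them, drawn uniformly and independently. If its largest answer over all parallel calls exceeds $b_u$, that item becomes its baseline.
3. *(Second round.)* Make $q_0$ independent draws. Each returns any given pair of $G^\circ$ with probability $1/g$, and otherwise returns nothing. For each long item $j$, also draw a multiset $U_j$ of $K^7$ independent uniform users from $\Gamma_j$. Abort if some user is drawn more than $K^{26}(1+mn/s^2)$ times in total. Otherwise, query all drawn pairs.
4. *Flag* $j$ if $(u,j)$ is a contender for some $u\in U_j$. Abort if the flagged items have more than $\eta g/4$ pairs in $G$, or if the $q_0$ draws produced fewer than $q_1+q_2$ targets. Otherwise, let $(u_1,j_1),(u_2,j_2),\dots$ be these targets in order, with repetitions.
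5. *(Third round.)* For each $i\le q_1$, each user $u\in\Gamma_{j_i}$ accepts $i$ independently with probability $D/|\Gamma_{j_i}|$. Let $I_u$ be the first $K^{14}$ indices that $u$ accepts, or all of them if there are fewer. Query $(u,j_i)$ for all $i\in I_u$.
6. Choose $Z$ so that the set $C(Z)$, defined below, contains as many as possible of the targets with indices $q_1+1,\dots,q_1+q_2$. Return $(G\setminus G^\circ)\cup C(Z)$.

On an abort, return $G\setminus G^\circ$.

---

The items $j_1,\dots,j_{q_1}$ are the fingerprint, and $Z=(z_1,\dots,z_{q_1})$ is a guess of their latent vectors. Each $z_i$ ranges over the grid $\mathcal V=(\gamma\theta/r)\mathbb Z^r\cap[-1,1]^r$. A guess determines confidence sets for the users, then confidence sets for the long items, and then the users to whom an item may still be attractive:
$$
\begin{aligned}
\mathcal A_u(Z)&=\big\{a\in[0,1]^r:\ |a^\top z_i-Y_{u,j_i}|\le2\gamma W_{u,j_i}\ \text{ for all } i\in I_u\big\},\\
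\mathcal B_j(Z)&=\big\{v\in\mathbb R^r:\ |a^\top v-Y_{uj}|\le6r\gamma W_{uj}\ \text{ for all } u\in U_j,\ a\in\mathcal A_u(Z)\big\},\\
O_j(Z)&=\big\{u\in\Gamma_j:\ a^\top v\ge b_u+3\theta/4\ \text{ for some } a\in\mathcal A_u(Z),\ v\in\mathcal B_j(Z)\big\}.
\end{aligned}
$$
The set $C(Z)$ consists of all pairs of $G$ at flagged items, together with $O_j(Z)\times\{j\}$ for every long item $j$ with $|O_j(Z)|\le\eta|\Gamma_j|/4$.

The reason this is affordable is a cancellation. When $g$ is large, targets may be rare, and finding one takes about $g/s$ queries. But the fingerprint then has only about $mn/g$ items, so proportionally fewer targets are needed to choose $Z$. The product does not depend on $g$.

Finally, the full protocol has an integer parameter $p$. Let $\epsilon_*=\sqrt{\rho/T}$ and
$$
\kappa_i=(3/2)^i\,\frac{\log N}{p},\qquad \epsilon_i=\epsilon_*e^{\kappa_i},\qquad K_i=\max\{K_0,\lceil e^{\kappa_i/70}\rceil\}\ \text{ for stage } i .
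$$
To avoid a clash with the constant $K_0$, we write $K^{(i)}$ for the value of $K$ in stage $i$. Let $I$ be the first index with $\epsilon_I\ge1$. Starting from any policy, the protocol applies IMPROVE with $(\epsilon_i,K^{(i)})$ for $i=I-1,\dots,0$ and then plays the resulting policy. It stops at time $T$.

### 5.2 A Matching Regret Upper Bound

**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.2 hold. For every $R\ge1$, there is a protocol with at most $R$ rounds on a fixed schedule such that*
$$
\mathrm{Regret}(T)=\tilde O\big(r^{C}N^{C/R}\sqrt{\rho T}\big).
$$

This matches the first part of Theorem 4.1 up to the constant in the exponent.

**Remark 5.2 (Near-Optimal Regret).** With $R=\lceil\log N/\log\log N\rceil$ rounds, the regret is $\tilde O(r^C\sqrt{(1+n/m)T})$.

**Remark 5.3 (Batched Protocols).** Users adapt within a round only through the stopping rule (5.1). Removing this adaptivity gives a batched protocol with $R\ge2$ batches and loss $\tilde O(r^CN^{C\log R/R})$; see Appendix B.4. Theorem 4.1 applies to batched protocols as stated.

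## 6 Low-Rank Bandits with Anytime Guarantees

### 6.1 Algorithm Description

The protocol of Section 5 spends few rounds on coarse accuracies, because early regret is small compared with $\sqrt{\rho T}$. An anytime protocol has no such slack. Let $w=N^{1/p}$ and $K=\max\{K_0,\lceil w\rceil\}$. Starting from any policy, we apply IMPROVE with $(w^{-i},K)$ for $i=1,\dots,p$ and stop at time $T$. There are $p$ stages of $O(p)$ rounds each.

### 6.2 Upper Bounds

**Theorem 6.1.** *Suppose Assumptions 3.1 and 3.2 hold. For every $R\ge1$, there is a protocol with at most $R$ rounds on a fixed schedule such that, for all $t\le T$,*
$$
\mathrm{Regret}(t)=\tilde O\big(r^{C}N^{C/\sqrt R}\sqrt{\rho t}\big).
$$

By the second part of Theorem 4.1, the exponent $1/\sqrt R$ is of the optimal order for fixed schedules.

## 7 Conclusion and Future Work

We showed that learning latent features makes communication much more valuable than in classical bandits. With $R$ rounds, the loss is $N^{\Theta(1/R)}$ for a fixed horizon and $N^{\Theta(1/\sqrt R)}$ for anytime guarantees on a fixed schedule, in the range covered by Theorem 4.1.

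Several questions remain. The number of rounds needed for a polylogarithmic loss lies between $\sqrt{\log N/\log\log N}$ and $\log N/\log\log N$, up to constants. The rank of our hard instances grows with $R$, so the trade-off for a fixed rank and large $R$ is open. We have not optimized the constants in the exponents. Finally, Step 6 of SPLIT is an exhaustive search, so our protocols are not computationally efficient.

## A Omitted Proof in Section 4

We start with some elementary facts. By (4.1), $A\ge10^6L^3>4^{10}$. Put $\Xi=A^d$. By the maximality of $A$,
$$
\Xi^L\le n<(A+L)^{dL}\le e\,\Xi^L,\qquad A^{4L}=\Xi^{0.04},\qquad \frac{|X|}{n}\ge\frac{(1-1/L)^{dL}}e\ge\frac{4^{-d}}e\ge\frac{\Xi^{-0.1}}{e}.\tag{A.1}
$$

For $x\in X$, the coordinates of $x$ are below $(A-A/L)w_1$ and those of $z(x)$ are below $w_1$, so $f(x)$ is an item. The matrix $(\|y-x\|^2-\mu)_{x,y}$ has rank at most $d+2$. Hence $P$ has rank at most $(d+2)^2+2=O(p^2)$.

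Write $z_{\ge i}$ and $\psi_{\ge i}$ for the sums over levels $i,\dots,L-2$. For $i\le L-2$,
$$
z_{\ge i}(x)\ \text{is uniform on}\ \{0,\dots,w_{i+1}-1\}^d,\qquad 0\le\psi_{\ge i}(x)\le2d\,w_iw_{i+1}.\tag{A.2}
$$
In particular, $\psi(x)$ and $\|z(x)\|^2$ are integers in $[0,A^{2L})$. By pigeonhole, we can fix $(\alpha,\mu)$ so that
$$
\mathbb E|S|\ge\Xi^{-0.04}|X|.\tag{A.3}
$$
Then $\mu=\|z\|^2$ for some $z\in\{0,\dots,w_1-1\}^d$, so every $x\in X$ has a good item $x+z$. If $\Delta\le\lambda/2$, all means lie in $[0,1]$, and every pull of a bad item by a user in $X$ has regret at least $\lambda/2$.

**Lemma A.1.** *If $x,x'\in S$ are distinct, then $f(x')$ is bad for $x$.*

*Proof.* Let $\delta=\|x-x'\|$ and $\beta=\psi(x)-\psi(x')-\langle z(x'),x-x'\rangle$. Since $\psi(x)=\psi(x')$ and $\|z(x')\|^2=\mu$,
$$
\|f(x')-x\|^2=\mu+\delta^2+2\beta .
$$
Let $i$ be the first level with $Q_i(x)\ne Q_i(x')$. The levels below $i$ contribute zero to $\beta$. If $i\ge L-1$, then $\beta=0$ and we are done.

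Otherwise, the restriction on the digits gives $\delta\ge(A/L)w_{i+1}=w_i/L$. By (A.2),
$$
\beta\ge-2d\,w_iw_{i+1}-\sqrt d\,w_{i+1}\delta\ge-\frac{3dL^2}{A}\,\delta^2>-\frac{\delta^2}2 .
$$
Hence $\|f(x')-x\|^2>\mu$. ∎

Thus the mean of a good item $y$ for $x$ is $\frac12+\Delta\mathbb 1\{x\in S,\ y=f(x)\}$. It depends only on the parameters of the cells that contain $x$. Both parts of Theorem 4.1 follow from the next lemma.

**Lemma A.2.** *Let $t\ge n^7$ and $t'=\lfloor tn^{-1/p}\rfloor$. Suppose that, on every history, at most $p$ rounds of a protocol meet $(t',t]$. Then some instance of the form (4.2) has $\mathrm{Regret}(t)\ge n^{1/(22p)}\sqrt t$.*

*Proof.* Set $\Delta=\Xi^{1/4}/\sqrt t$. Since $2/\lambda\le\Xi\le\sqrt n$ and $t\ge n^7$,
$$
2n^2\Xi\Delta/\lambda\le n^2\Xi^{9/4}t^{-1/2}\le\Xi^{-1/4}.\tag{A.4}
$$
In particular, $\Delta\le\lambda/2$. Let $\mathcal R$ be the average of $\mathrm{Regret}(t)$ over the parameters $\zeta$. We will show that $\mathcal R\ge\Xi^{0.1}\sqrt t$. This suffices, because (A.1) gives $\Xi^{0.1}\ge n^{1/(11L)}$. We may assume $\mathcal R\le\Delta t$, since otherwise the claim already holds.

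*Step 1: bad items are rarely pulled.* As in the lower bounds of Saha et al. (2021) and Wu et al. (2023), we charge pulls of bad items to the regret. Let $B=\lfloor t/(n\Xi)\rfloor$. Define a *capped* protocol as follows. After a user in $X$ has pulled $B$ bad items, it replaces each further bad pull by a fixed good item and reports reward $0$ to the original protocol. The good items do not depend on $\zeta$, so this is a valid protocol, and it satisfies the same bound on rounds.

The original protocol makes at most $2n\Delta t/\lambda$ bad pulls in expectation. By Markov's inequality and (A.4), the two protocols differ by time $t$ with probability at most $\Xi^{-1/4}$. Steps 2 and 3 concern the capped protocol.

*Step 2: a reference environment.* Fix $u\in X$. Call $(0,t']$ segment $0$. Call the intersections of the rounds with $(t',t]$ segments $1,\dots,p$, some of which may be empty. In segment $l$, say that the users in $X\cap Q_{2l}(u)$ are *hidden*. The reference environment removes the last term of (4.2) from all bad pulls and from all pulls by hidden users. Write $\mathbb E_u$ for expectation in this environment.

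Let $V_l$ count the pulls in segment $l$ in which a hidden user $x$ pulls $f(x)$. We claim that
$$
\mathbb E_uV_l\le t/\Xi\qquad\text{for } l=0,\dots,p.\tag{A.5}
$$

In segment $0$, all users of $X$ are hidden, so the history is independent of $\zeta$. By (A.2), $\mathbb E_uV_0\le t'w_0^d/w_1^d=t'\Xi$. Moreover, $t'\le t/\Xi^2$ because $\Xi^2\le n^{1/p}$.

For $l\ge1$, let $\Theta$ be the collection of parameters $\zeta_Q$ with $Q\subseteq Q_{2l-2}(u)$. By Lemma A.1, in the reference environment $\Theta$ can affect only the rewards of users in $Q_{2l-2}(u)$. These users were hidden in all earlier segments. Hence the start time of segment $l$ and the history before it are functions of the noise, the shared randomness and the parameters outside $\Theta$.

Now take $x\in X\cap Q_{2l}(u)$. Consider the items that $x$ would pull if segment $l$ continued until time $t$. They are functions of the same variables, because $x$ is hidden and receives no messages. Given these variables, (A.2) shows that $f(x)$ is uniform on a set of $w_{2l-1}^d$ items. There are at most $w_{2l}^d$ such users, so $\mathbb E_uV_l\le t\,w_{2l}^d/w_{2l-1}^d=t/\Xi$. This proves (A.5).

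*Step 3: change of measure.* Compare the joint laws of $\zeta$ and the history up to time $t$ in the reference and true environments. The means differ by at most $\Delta$, and only on bad pulls by users in $X$ and on the pulls counted by the $V_l$. By the chain rule,
$$
\mathrm{KL}(\text{reference}\,\|\,\text{true})\le\frac{\Delta^2}2\Big(nB+\frac{(p+1)t}{\Xi}\Big)\le\frac{p+2}{2}\,\Xi^{-1/2}.
$$
Let $F_u$ be the number of times that $u$ pulls $f(u)$ by time $t$. User $u$ is hidden in every segment, so $\mathbb E_uF_u\le(p+1)t/\Xi$. By Pinsker's inequality and Step 1, the original protocol in the true environment satisfies
$$
\frac{\mathbb EF_u}{t}\le\frac{p+1}\Xi+\frac{\sqrt{p+2}}2\,\Xi^{-1/4}+\Xi^{-1/4}\le(2p+4)\,\Xi^{-1/4}\le\frac12\,\Xi^{-0.04}.
$$

*Step 4: regret.* A user $u\in S$ loses at least $\Delta$ whenever it does not pull $f(u)$. By (A.3) and (A.1),
$$
\mathcal R\ge\frac\Delta n\Big(t\,\mathbb E|S|-\sum_{u\in X}\mathbb EF_u\Big)\ge\Delta t\cdot\frac{|X|}{2n}\,\Xi^{-0.04}\ge\frac{\Xi^{0.11}}{2e}\sqrt t\ge\Xi^{0.1}\sqrt t.\qquad∎
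$$

*Proof of Theorem 4.1.* The first part is Lemma A.2 with $t=T$.

For the second part, set $\tau_p=T$ and $\tau_{i-1}=\lfloor\tau_in^{-1/p}\rfloor$. Then $\tau_1\ge T/(2^pn)\ge n^7$. The $p$ windows $(\tau_{i-1},\tau_i]$ are disjoint, and fewer than $p^2$ communication times lie strictly between $0$ and $T$. Hence some window has at most $p-1$ of them in its interior, and so meets at most $p$ rounds. Apply Lemma A.2 to this window. ∎

## B Omitted Proof in Section 5

### B.1 Preliminary Lemmas

The first lemma is a consequence of barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma B.1.** *Let $E_0,\dots,E_k$ be i.i.d. nonempty compact subsets of $\mathbb R^r$, drawn from a finite family, and let $\|x\|_i=\max_{a\in E_i}|a^\top x|$. With probability at least $1-r/(k+1)$,*
$$
\|x\|_0\le r\max_{1\le i\le k}\|x\|_i\qquad\text{for all }x\in\mathbb R^r.
$$

*Proof.* From the points of $\bigcup_iE_i$, choose a basis of their span that has maximum volume. By Cramer's rule, every point of the union is a combination of this basis with coefficients in $[-1,1]$. For each basis vector, mark one set that contains it. At most $r$ indices are marked, and every unmarked index $i$ satisfies $\|x\|_i\le r\max_{l\ne i}\|x\|_l$ for all $x$. The claim follows by exchangeability. ∎

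The same choice of basis among the columns of $P$ gives a factorization with user vectors $a_u\in[0,1]^r$ and item vectors in $[-1,1]^r$. Rounding the item vectors toward zero gives $v_j\in\mathcal V$ with $|P_{uj}-a_u^\top v_j|\le\gamma\theta$.

Our protocols run $O(\log^2N)$ searches, all with $\theta\ge1/N$. If $C_1$ is large enough, a union bound shows that with probability at least $1-1/N$, every tape satisfies
$$
|\bar x_\ell-P_{uj}|\le\sqrt{\Lambda/\ell}\qquad\text{for all }\ell\le\ell_{\max}.\tag{B.1}
$$
The complementary event adds at most $1$ to the regret. From now on, we fix tapes that satisfy (B.1), and expectations refer to the randomness of the protocol. Then $M$ is a fixed matrix with $|M_{uj}-P_{uj}|\le\gamma\theta$. Also, $Y_{uj}$ and $W_{uj}$ are functions of $(u,j,b_u)$, defined whether or not the pair is queried. We analyze the protocols without stopping them at time $T$, which can only increase the regret.

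**Lemma B.2.** *Queries have the following properties.*

1. *$|Y_{uj}-a_u^\top v_j|\le2\gamma W_{uj}$.*
2. *If $Y_{uj}\ge b_u$, then $Y_{uj}=M_{uj}$. If $Y_{uj}<b_u$, then $(u,j)$ is not a contender.*
3. *A query takes at most $K^5/\theta^2$ steps. Its regret exceeds that of pulling $\pi^0(u)$ for the same steps by at most $K^5/\theta$.*

*Proof.* By (5.1) and (B.1), $|Y_{uj}-P_{uj}|\le\gamma W_{uj}$. Since $\theta\le W_{uj}$, the first claim follows.

If $Y_{uj}\ge b_u$, then (5.1) forces $\ell=\ell_{\max}$. If $Y_{uj}<b_u$, then $M_{uj}\le Y_{uj}+\gamma W_{uj}+\gamma\theta\le b_u+2\gamma\theta$. This proves the second claim.

The time bound holds because $\ell\le\ell_{\max}$. For the regret, let $h=\theta+(b_u-P_{uj})_+\le3$. By (B.1), rule (5.1) is met once $\sqrt{\Lambda/\ell}\le\gamma h/2$. Baseline values only increase, so $P_{u,\pi^0(u)}-P_{uj}\le b_u+\gamma\theta-P_{uj}\le h$. The excess regret is therefore at most $h+4\Lambda/(\gamma^2h)\le7\Lambda/(\gamma^2\theta)\le K^5/\theta$. ∎

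### B.2 Analysis of SPLIT

**Lemma B.3.** *Suppose $1\le|G|\le g\le mn$, and let $\tau$ be the number of targets in $G$ before the call.*

1. *SPLIT makes at most $K^{26}(m+mn/s)$ queries in total, and at most $K^{26}(1+mn/s^2)$ per user in each round.*
2. *Its output $C$ satisfies $|C|\le\eta g$.*
3. *After the call, the expected number of targets in $G\setminus C$ is at most $\eta\tau+s$.*

*Proof.* We have $q_1\le3K^{16}mn/g$ and $q_0\le13K^{25}mn/s$. The total number of queries is at most $2K^{14}m+K^7n+q_0$, and $s\le m$. The bound per user is enforced by the algorithm. This proves the first claim.

The second claim holds because $|G\setminus G^\circ|\le nD=\eta g/2$, while each of the two parts of $C(Z)$ has at most $\eta g/4$ pairs.

For the third claim, let $\mathcal T$ be the set of targets in $G^\circ$ after the first round. Then $|\mathcal T|\le\tau$, and only pairs of $\mathcal T$ can be missed. If $|\mathcal T|<s$, fewer than $s$ are missed. It remains to bound the contribution of the case $|\mathcal T|\ge s$.

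*Step 1: aborts are rare.* Suppose $(u,j)$ is a contender after the first round. By Lemma B.2, $M_{uj}$ is then strictly larger than the value of $M$ at each of the $K^{14}$ pairs that $u$ sampled. By exchangeability, the expected number of contenders in $G$ is at most $gK^{-14}$. An item $j$ is flagged with probability at most $K^7$ times the fraction of contenders in $\Gamma_j$. The expected number of pairs at flagged items is thus at most $gK^{-7}$. By Markov's inequality, it exceeds $\eta g/4$ with probability at most $4K^{-5}\le K^{-4}$.

The number of times that a user is drawn in the second round is a sum of independent indicators. Its mean is at most
$$
\frac{q_0}s+\frac{K^7g}{sD}\le\frac{K^{26}mn}{6s^2}.
$$
By a Chernoff bound, some user exceeds the cap with probability at most $m2^{-K^{26}}\le K^{-4}$.

If $|\mathcal T|\ge s$, the number of targets among the $q_0$ draws is binomial with mean at least $2(q_1+q_2)$. It is below $q_1+q_2$ with probability at most $e^{-q_2/4}\le K^{-4}$.

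Now condition on the first round, assume $|\mathcal T|\ge s$, and consider the idealized call that never aborts and keeps drawing until it has $q_1+q_2$ targets. It agrees with the real call unless one of the three events above occurs. In the idealized call, the pairs $(u_i,j_i)$ are i.i.d. uniform on $\mathcal T$ and independent of the multisets $U_j$.

Let $Z^*=(v_{j_1},\dots,v_{j_{q_1}})$, and omit the argument $Z^*$ in Steps 2 and 3. By Lemma B.2, $a_u\in\mathcal A_u$ for all $u$.

*Step 2: the true fingerprint pins most pairs.* Call $(u,j)$ *pinned* if $|a^\top v_j-Y_{uj}|\le6r\gamma W_{uj}$ for all $a\in\mathcal A_u$. Let $\nu$ be the law of $(u,j)$ when $j$ is the item of a uniform pair of $\mathcal T$ and $u$ is uniform in $\Gamma_j$. Write $\nu(u)$ for its user marginal.

User $u$ accepts each index independently with probability $D\nu(u)$. Given $|I_u|$, the accepted items are i.i.d. with law $\nu(\cdot\mid u)$. Take a fresh $j\sim\nu(\cdot\mid u)$, and apply Lemma B.1 to the singletons $\{v_j/W_{uj}\}$ and $\{v_{j_i}/W_{u,j_i}\}$ for $i\in I_u$. With probability at least $1-r/(|I_u|+1)$, every $a\in\mathcal A_u$ satisfies
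$$
\frac{|(a-a_u)^\top v_j|}{W_{uj}}\le r\max_{i\in I_u}\frac{|(a-a_u)^\top v_{j_i}|}{W_{u,j_i}}\le4r\gamma .
$$
In that case $(u,j)$ is pinned, by Lemma B.2.

A binomial variable $V$ satisfies $\mathbb E[1/(V+1)]\le1/\mathbb EV$. Therefore
$$
\Pr_{(u,j)\sim\nu}\big[(u,j)\text{ is not pinned}\big]\le r\sum_{u:\,\nu(u)>0}\nu(u)\Big(K^{-14}+\frac1{q_1D\nu(u)}\Big)\le2rK^{-14}.\tag{B.2}
$$

*Step 3: the true fingerprint captures most targets.* Let $(u^*,j)$ be a fresh uniform pair of $\mathcal T$. For $u\in\Gamma_j$, define $\|x\|_u=\max_{a\in\mathcal A_u}|a^\top x|/W_{uj}$. Call $u$ *dominated* if $\|x\|_u\le r\max_{u'\in U_j}\|x\|_{u'}$ for all $x$.

Let $x_1$, $x_2$ and $x_3$ be the fractions of users $u\in\Gamma_j$ for which, respectively, $(u,j)$ is not pinned, $u$ is not dominated, and $(u,j)$ is a contender. By (B.2), Lemma B.1 and the definition of flags,
$$
\mathbb Ex_1\le2rK^{-14},\qquad\mathbb Ex_2\le rK^{-7},\qquad\mathbb E\big[x_3\mathbb 1\{j\text{ unflagged}\}\big]=\mathbb E\big[x_3(1-x_3)^{K^7}\big]\le K^{-7}.
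$$
By (B.2) and a union bound, with probability at least $1-2rK^{-7}$, the pair $(u',j)$ is pinned for every $u'\in U_j$. Assume this event. Then $v_j\in\mathcal B_j$. Since $a_{u^*}^\top v_j\ge b_{u^*}+\theta-2\gamma\theta$, we get $u^*\in O_j$.

We next bound $|O_j|$. For $v\in\mathcal B_j$ and $u'\in U_j$, we have $\|v-v_j\|_{u'}\le12r\gamma$. Suppose that $u$ is dominated and $(u,j)$ is pinned. Then, for all $a\in\mathcal A_u$ and $v\in\mathcal B_j$,
$$
a^\top v\le Y_{uj}+(6r\gamma+12r^2\gamma)W_{uj}\le Y_{uj}+W_{uj}/4 .
$$
If $(u,j)$ is not a contender, then $Y_{uj}<b_u+\theta/2$ by Lemma B.2, and the right side is smaller than $b_u+3\theta/4$. Hence $|O_j|\le(x_1+x_2+x_3)|\Gamma_j|$.

On the assumed event, the pair $(u^*,j)$ is therefore missed only if $j$ is unflagged and $x_1+x_2+x_3>\eta/4$. By Markov's inequality and $r\le K$,
$$
\Pr\big[(u^*,j)\notin C(Z^*)\big]\le2rK^{-7}+4K^2\big(2rK^{-14}+(r+1)K^{-7}\big)\le18K^{-4}.
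$$

*Step 4: choosing the fingerprint vectors.* The family $\{C(Z)\}$ has at most $|\mathcal V|^{q_1}$ members and is independent of the last $q_2$ targets. Since $\theta\ge1/N$ and $K\ge K_0$, we have $\log(2|\mathcal V|^{q_1})\le Kq_1$. By Hoeffding's lemma and the maximal inequality for a finite family, the expected fraction of $\mathcal T$ missed by the chosen set exceeds that of $C(Z^*)$ by at most
$$
2\sqrt{Kq_1/(2q_2)}\le2K^{-4}.
$$
Adding the three abort probabilities, the expected number of missed targets is at most $s+23K^{-4}\tau\le s+\eta\tau$. ∎

### B.3 Proof of Theorem 5.1

Write $\mathrm{gap}(\pi)=\frac1m\sum_u(\max_jP_{uj}-P_{u,\pi(u)})$.

**Lemma B.4.** *Let $\epsilon\in[1/N,1]$ and $K\ge K_0$. Then IMPROVE$(\pi^0,\epsilon,K)$ uses $9H$ rounds and lasts between $\rho/\epsilon^2$ and $K^{35}\rho/\epsilon^2$ steps. Its regret per user is at most*
$$
K^{35}\rho\Big(\frac{\mathrm{gap}(\pi^0)}{\epsilon^2}+\frac1\epsilon\Big),
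$$
*and its output has expected gap at most $K_0^3\epsilon$.*

*Proof.* Let $J$ be the number of thresholds. Both $J$ and $H$ are $O(\log N)$, so both are at most $K_0/20$.

*The calls are valid.* For $a\ge1$, the set $G_a$ receives at most $3H\le K$ containers, each of size at most $mnK^{-a-1}$. Thus $|G_a|\le mnK^{-a}$. The container $C_{H-1}$ has size less than one, so it is empty. Hence the sets $G_a$ always partition the pairs of unretired users.

*Time and regret.* Since $s=m\epsilon/\theta$ and $\theta\ge\epsilon$,
$$
\frac{1+mn/s^2}{\theta^2}\le\frac\rho{\epsilon^2},\qquad\frac{m+mn/s}{m\theta}\le\frac\rho\epsilon .
$$
By Lemmas B.2 and B.3, a user needs at most $J(H+1)K^{31}\rho/\epsilon^2$ steps in a round, including the initial reading of its baselines. This fits in the round. There are at most $3H^2J\le K^3$ calls to SPLIT, and each has excess regret at most $K^{31}\rho/\epsilon$ per user. The bounds on duration and regret follow, even with $K^{34}$ in place of $K^{35}$.

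*Few targets survive.* Fix $\theta$, and let $\tau_a^i$ be the expected number of targets in $G_a$ after $i$ iterations, with $\tau_{-1}^i=0$. Baseline values only increase, so no new targets appear. By Lemma B.3,
$$
\tau_a^{i+1}\le K^{-2}\tau_a^i+s+\tau_{a-1}^i .
$$
Using $2H\le K^2$, induction on $i$ gives
$$
\tau_a^i\le mn\,2^iK^{-2(i-a)}+2(a+1)s .
$$
At $i=3H$, the first term is at most $N8^HK^{-4H}\le N^{-2}\le s$. So at most $3H^2s$ targets remain in expectation. Each of the at most $3H^2$ calls in this search retires at most $s$ users.

Say that a user *fails at $\theta$* if it is retired or still has a target. The expected fraction of users that fail at $\theta$ is at most $6H^2\epsilon/\theta$.

*The output is accurate.* In every search, $b_u-\gamma\theta$ is a lower bound on the true mean of the baseline. If $u$ does not fail at $\theta$, this lower bound is at least $\max_jP_{uj}-2\theta$, so the returned item has gap at most $2\theta$. Every gap in $(2\epsilon,1]$ lies in $(2\theta,4\theta]$ for some threshold $\theta$, and a user with such a gap fails at $\theta$. The expected gap is therefore at most
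$$
2\epsilon+\sum_\theta4\theta\cdot\frac{6H^2\epsilon}\theta=(2+24H^2J)\,\epsilon\le K_0^3\epsilon.\qquad∎
$$

*Proof of Theorem 5.1.* If $T\le\rho$ or $R<2000$, the bound follows from $\mathrm{Regret}(T)\le T$. Otherwise, take $p=\min\{\lfloor R/2000\rfloor,\lceil\log N\rceil\}$.

For $i<I$ we have $1/N\le\epsilon_*\le\epsilon_i<1$, so $\kappa_i<\log N$. In particular, $I=O(\log N)$. Stage $i$ has $H\le71\log N/\kappa_i$. The total number of rounds is at most
$$
1+9\cdot71\,p\sum_{i\ge0}(2/3)^i\le2000p\le R .
$$

The policy entering stage $i$ has expected gap at most $K_0^3\epsilon_{i+1}$. This also holds for the first stage, because $\epsilon_I\ge1$. Moreover, $(K^{(i)})^{35}\le K_0^{35}e^{\kappa_i/2}$ and $\epsilon_{i+1}/\epsilon_i^2=e^{-\kappa_i/2}/\epsilon_*$. By Lemma B.4, stage $i$ has expected regret at most
$$
K_0^{38}e^{\kappa_i/2}\rho\Big(\frac{\epsilon_{i+1}}{\epsilon_i^2}+\frac1{\epsilon_i}\Big)\le\frac{2K_0^{38}\rho}{\epsilon_*}=2K_0^{38}\sqrt{\rho T}.
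$$
Playing the final policy costs at most $TK_0^3\epsilon_0=K_0^3N^{1/p}\sqrt{\rho T}$. Since $N^{1/p}\le eN^{4000/R}$ and $K_0=O(r\log N)$, the theorem follows. ∎

### B.4 Proof of Remark 5.3

In one call to IMPROVE, choose an integer $B=O(\log(H+1))$ such that $B\ge2$ and $\ell_{\max}^{2^{-B}}\le K$ for every threshold. Test (5.1) only at the checkpoints $\ell_i=\lceil\ell_{\max}^{1-2^{-i}}\rceil$ for $i<B$ and $\ell_B=\ell_{\max}$. Each round then becomes $B$ batches, each of the original round length. One more batch reads the initial baselines.

The first two claims of Lemma B.2 are unchanged. A query that stops at the first checkpoint has excess regret at most $2\sqrt{\ell_{\max}}$. A query that stops at checkpoint $i\ge2$ did not stop at checkpoint $i-1$, so $h<2\gamma^{-1}\sqrt{\Lambda/\ell_{i-1}}$ in the notation of that lemma. Since $\ell_i/\sqrt{\ell_{i-1}}\le2K\sqrt{\ell_{\max}}$, its excess regret is at most $h\ell_i\le K^6/\theta$.

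The bounds on duration and regret thus grow by a factor of at most $K$, which Lemma B.4 already allows. Every stage in the proof of Theorem 5.1 has $H\le71p$, so the protocol uses $O(p\log(2p))$ batches. Taking $p$ of order $\min\{R/\log R,\ \log N\}$ proves the remark. For bounded $R$, the claim is trivial. ∎

## C Omitted Proof in Section 6

*Proof of Theorem 6.1.* If $R<18$, the bound follows from $\mathrm{Regret}(t)\le t$. Otherwise, take $p=\min\{\lfloor\sqrt{R/18}\rfloor,\lceil\log N\rceil\}$. Each stage has $H\le p+1$, so there are at most $9p(p+1)\le R$ rounds. The last stage lasts at least $N^2\ge T$ steps, so every time $t\le T$ lies in some stage $i$.

If $i=1$, then $t\le K^{35}\rho w^2$, and hence $\mathrm{Regret}(t)\le t\le K^{18}w\sqrt{\rho t}$.

Now suppose $i\ge2$. The policy entering stage $l$ has expected gap at most $K_0^3w^{-(l-1)}$. By Lemma B.4, stage $l$ has expected regret at most $2K^{38}\rho w^{l+1}$. Stage $i-1$ has finished by time $t$, so $t\ge\rho w^{2(i-1)}$, that is, $\rho w^{i-1}\le\sqrt{\rho t}$. Including the event on which (B.1) fails and using $K\le K_0w$, we get
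$$
\mathrm{Regret}(t)\le1+2pK^{38}\rho w^{i+1}\le1+2pK_0^{38}w^{40}\sqrt{\rho t}.
$$
Since $w=N^{1/p}\le eN^{C/\sqrt R}$, the theorem follows. ∎

## References

- Alon, N., Moitra, A. and Sudakov, B. (2012). Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*.
- Assadi, S. and Sundaresan, J. (2023). Hidden permutations to the rescue: multi-pass streaming lower bounds for approximate matchings. *FOCS*.
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.
- Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*.
- Gao, Z., Han, Y., Ren, Z. and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Jain, P. and Pal, S. (2023). Online low rank matrix completion. *ICLR*. arXiv:2209.03997.
- Jedra, Y., Réveillard, W., Stojanovic, S. and Proutiere, A. (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*. arXiv:2402.15739.
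- Karpov, N. and Zhang, Q. (2024). Communication-efficient collaborative regret minimization in multi-armed bandits. *AAAI*.
- Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*.
- Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T. and Szepesvári, C. (2023). Context-lumpable stochastic bandits. *NeurIPS*. arXiv:2306.13053.
- Lu, C. and Zhang, Z. (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.
- Pal, S., Suggala, A. S., Shanmugam, K. and Jain, P. (2023). Optimal algorithms for latent bandits with cluster structure. *AISTATS*. arXiv:2301.07040.
- Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*.
- Ruan, Y., Yang, J. and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
- Ruzsa, I. Z. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*.
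- Saha, A., Koren, T. and Mansour, Y. (2021). Adversarial dueling bandits. *ICML*.
- Sen, R., Shanmugam, K., Kocaoglu, M., Dimakis, A. and Shakkottai, S. (2017). Contextual bandits with latent confounders: an NMF approach. *AISTATS*.
- Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.
- Tao, C., Zhang, Q. and Zhou, Y. (2019). Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. *FOCS*.
- Wu, Y., Jin, T., Di, Q., Lou, H., Farnoud, F. and Gu, Q. (2023). Borda regret minimization for generalized linear dueling bandits. arXiv:2303.08816.
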